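# On the Largest Input Domains That Guarantee Persistency of Excitation in Gaussian Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The standard conditions for persistency of excitation (PE) in a radial basis function (RBF) network require the input to keep visiting each member of a family of domains. We bound the size of such domains for a Gaussian network of width $d$ with $n\ge3$ inputs and $m\ge2$ nodes per axis on a unit mesh. The domains may be arbitrary measurable subsets of the input cube. If there are no more domains than nodes, the smallest has volume at most $(C/n)^n$, where $C=C(m,d)$. The diagonal dominance domains of Gorinevsky have volume at least $(c/n)^n$, where $c=c(d)$, so the order is exact. For any number of disjoint domains, the upper bound is $(C/n)^{n(1-1/m)}$. The main tool is an inequality of Blaschke–Santaló type without convexity. Its simplest case says that two measurable sets in $\mathbb R^n$, $n\ge3$, with no integer scalar product between them have volume product at most $(256/n)^n$. We also show that Gorinevsky's PE condition for affine RBF networks, read with the spectral condition number, is not sufficient. For $N_u$ controls it becomes sufficient with an extra factor $\sqrt{N_u+1}$, which is best possible when $N_u+1$ is a power of four.**

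## I. Introduction

Recursive identification of RBF network weights relies on the PE property of the regressor vector. Since the regressor is a nonlinear function of the input, one wants PE conditions that can be checked on the input itself.

Gorinevsky [5] proved that PE holds if the input regularly visits a certain domain around each node, defined by diagonal dominance of the cardinal functions. For two inputs, he found numerically that these domains fill about a quarter of the plane. For $n$ inputs, he gave the heuristic estimate $2^{-n/2}$ for their volume relative to a mesh cell.

Conditions of the same form, with small balls about the nodes, were obtained by Kurdila, Narcowich, and Ward [8]; see also Lu and Başar [9]. Paruchuri, Guo, and Kurdila [12] extended them to kernels on manifolds. Wang and Hill [15] studied excitation of the part of the regressor that lies along a recurrent trajectory. For the related problem of band-limited sampling, Bailey [1] showed that the lattice points may move by any fixed amount below $\ln 2/(\pi n)$ in each coordinate.

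These are all sufficient conditions. On the negative side, Mairhuber's theorem [11] shows that with two or more inputs some sets of distinct points give a singular interpolation matrix. It gives no volume bound. This leaves the possibility that much larger domains would work if they were better shaped, differed from node to node, were disconnected, or outnumbered the nodes.

This paper limits all of these possibilities for Gaussian networks on a mesh. For fixed $m$ and $d$, and with at most as many domains as nodes, the best possible volume of the smallest domain is $(\Theta(1)/n)^n$. The domains of [5] already have this order. For large $n$, the value $2^{-n/2}$ cannot be reached even with an unlimited number of disjoint domains.

To prove this, we must find one network output that has an exact zero in every domain. A sign change does not give a zero in a disconnected set. We therefore prove a volume product inequality for pairs of sets on which a phase function omits one value modulo one.

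The paper is arranged as follows.

Section II describes the network and recalls the condition of [5].

Section III states the volume bounds and the volume product inequality.

Section IV treats the affine RBF network. There the condition of [5] has to be tightened, and we find the factor needed.

The proofs of the theorems are collected in the Appendix.

## II. Gaussian Radial Basis Function Network

### A. Network and Its Polynomial Form

The node centers are the $N=m^n$ points $Q\in\{1,\dots,m\}^n$, where $m\ge2$. The *cell* of a node is the unit cube centered at it. The cells fill the input cube $\mathcal P=[\frac12,m+\frac12]^n$. We write $|A|$ for the Lebesgue measure of $A$.

For a width $d>0$, put $\lambda=d^{-2}$. The regressor vector is

$$\Phi(p)=\mathrm{col}\big(\{e^{-\lambda\|p-Q\|^2}\}_Q\big)\in\mathbb R^N. \tag{1}$$

A sequence $p^{(1)},p^{(2)},\dots$ in $\mathcal P$ provides PE if, for some $T$ and $\delta>0$ and all $t\ge0$,

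$$\underline\sigma\Big(\sum_{k=t+1}^{t+T}\Phi(p^{(k)})\Phi(p^{(k)})^T\Big)>\delta, \tag{2}$$

where $\underline\sigma$ is the least singular value.

We use the well-known substitution $z_i=e^{2\lambda p_i}$; see, e.g., [13]. Expanding the squares in (1) shows that the network outputs $\theta^T\Phi(p)$, $\theta\in\mathbb R^N$, are exactly the functions

$$e^{-\lambda\|p\|^2}z_1\cdots z_n\,R(z_1,\dots,z_n), \tag{3}$$

where $R$ is a real polynomial of degree at most $m-1$ in each variable.

### B. Diagonal Dominance Domains

The cardinal function $\chi_Q$ is the network output that equals one at $Q$ and zero at the other nodes. The vector of cardinal functions is $H^{-1}\Phi(p)$, where the interpolation matrix $H$ has columns $\Phi(Q)$. The diagonal dominance domains are

$$\mathcal A_Q^\varepsilon=\Big\{p:\ |\chi_Q(p)|-\sum_{Q'\ne Q}|\chi_{Q'}(p)|>\varepsilon\Big\}. \tag{4}$$

We say that a sequence *regularly visits* a family of sets if, for some $T$, each set contains at least one of any $T$ consecutive inputs. Theorem 1 of [5] states that, for any $\varepsilon>0$, a sequence that regularly visits the family (4) provides PE.

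On the mesh, $\chi_Q(p)=\prod_i\chi_{Q_i}(p_i)$. By (3), the univariate cardinal functions are

$$\chi_l(x)=\omega_l^{-1}e^{-\lambda(x-(m+1)/2)^2}\prod_{r\ne l}\sinh\lambda(x-r), \tag{5}$$

where $1\le l,r\le m$ and $\omega_l$ is chosen so that $\chi_l(l)=1$. For $|t|\le\frac12$, let

$$\rho_j(t)=\sum_{l\ne j}\left|\frac{\chi_l(j+t)}{\chi_j(j+t)}\right|=\sum_{l\ne j}\left|\frac{\omega_j}{\omega_l}\cdot\frac{\sinh\lambda t}{\sinh\lambda(j+t-l)}\right|. \tag{6}$$

A point $Q+t$ of the cell of $Q$ belongs to $\mathcal A_Q^0$ exactly when

$$\prod_{i=1}^n\big(1+\rho_{Q_i}(t_i)\big)<2. \tag{7}$$

## III. Limits of the Persistency of Excitation Conditions

We first define the class of conditions with which (4) is to be compared.

*Definition 1:* Nonempty measurable sets $A_1,\dots,A_K\subset\mathcal P$ form a *PE family* if every sequence that regularly visits them provides PE. The *least volume* of the family is $v=\min_k|A_k|$.

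No assumption is made on the shape, position, or connectedness of the sets. For $\ell>0$, put

$$C_\ell=1.4\cdot10^5\,\frac{e^{2\lambda\ell}-1}{2\lambda}. \tag{8}$$

*Theorem 1:* Let $n\ge3$, $m\ge2$, and $d>0$. Every PE family of $K$ sets for the network (1) satisfies

$$v\le K^{1/(m-1)}\,(C_m/n)^n. \tag{9}$$

In particular:

a) If $K\le N$, then $v\le(2C_m/n)^n$.

b) If the sets are pairwise disjoint, then $v\le(2C_m/n)^{n(1-1/m)}$, whatever their number.

For domains attached to the nodes, the dependence on $m$ can be removed. Let us call a PE family *nodal* if it has one set for each node, and this set contains the node and lies in its cell.

*Theorem 2:* Let $V(n,m,d)$ be the supremum of $v$ over nodal PE families. There is $\beta=\beta(d)$ such that, for all $n\ge3$ and $m\ge2$,

$$\frac1{\beta n}\le V(n,m,d)^{1/n}\le\frac{2C_2}{n}. \tag{10}$$

The lower bound is given by disjoint subsets of the domains (4), for some $\varepsilon>0$.

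The lower bound in (10) shows that Theorem 1 a) is also of exact order in $n$.

Both upper bounds come from the following inequality. Write $e(t)=\exp(2\pi\mathrm it)$. Let $X,Y$ be compact intervals and let $\psi:X\times Y\to\mathbb R$ be continuous. Suppose that for every integer $j\ge1$ and every $f\in L^2(X)$,

$$\int_Y\Big|\int_Xe\big(j\psi(x,y)\big)f(x)\,dx\Big|^2dy\le\frac Lj\int_X|f|^2. \tag{11}$$

For $x\in X^n$ and $y\in Y^n$, put $\Psi_n(x,y)=\sum_{i=1}^n\psi(x_i,y_i)$.

*Theorem 3:* Assume (11) and let $n\ge3$. Let $A\subset X^n$ and $B\subset Y^n$ be measurable sets, and let $g:A\to\mathbb R$ and $h:B\to\mathbb R$ be measurable functions. If

$$\Psi_n(x,y)+g(x)+h(y)\notin\mathbb Z\qquad\text{for all }x\in A,\ y\in B, \tag{12}$$

then $|A|\,|B|\le(256L/n)^n$.

Theorems 1–3 are proved in the Appendix.

*Remark 1:* For $\psi(x,y)=xy$, Plancherel's theorem gives (11) with $L=1$ on any intervals. Hence $|A||B|\le(256/n)^n$ for measurable $A,B\subset\mathbb R^n$, $n\ge3$, whenever $x^Ty$ omits one value modulo one on $A\times B$. Two open balls of radius $2^{-1/2}$ about the origin omit the value $\frac12$ and have $(|A||B|)^{1/n}\sim\pi e/n$. Thus only the constant can be improved.

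The Blaschke–Santaló inequality gives the sharp bound under the much stronger hypothesis $|x^Ty|<\frac12$; see [3], and [2] for a Fourier proof. The principle that one forbidden scalar product already forces two sets to be small goes back to Frankl and Rödl [4] for the discrete cube. Klartag and Regev [7] proved a related result on the sphere.

The base of our induction is the standard $L^2$ argument for scalar products, as in [6]. It gives only an exponential bound. The factor $n^{-n}$ comes from an inequality of Remez type and from slicing $A$ and $B$ along complementary sets of coordinates.

*Remark 2:* The least volume cannot be replaced by the total volume. Take the set $\{p\in\mathcal P:|\chi_Q(p)|\ge\eta\}$ for one node $Q$, and the center alone for each other node. This is a PE family, and it fills almost all of $\mathcal P$ for small $\eta>0$.

The dependence on $K$ in (9) cannot be dropped either. For each unit vector $\theta$, choose a compact set of volume at least $N/2$ on which $\theta^T\Phi$ has no zero. On this set, the outputs for all nearby weight vectors are bounded away from zero. By compactness of the unit sphere, finitely many such sets form a PE family.

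Let us now consider what the bounds mean for identification with independent inputs, uniform on $\mathcal P$. The expected time needed to visit all sets of a family is at least $N/v$. For fixed $m$ and $d$, this grows faster than any exponential in $n$ in both cases of Theorem 1.

Excitation itself takes only exponential time. The matrix $G=E[\Phi\Phi^T]$ is a Kronecker power of a positive definite matrix, so $\underline\sigma(G)=\mu^n$ with $\mu=\mu(m,d)>0$. Since $\|\Phi\|^2\le N$, the average $\hat G$ of $T$ samples satisfies $E\|\hat G-G\|_F^2\le N^2/T$, where $\|\cdot\|_F$ is the Frobenius norm. For $T\ge40N^2\mu^{-2n}$, we get $\underline\sigma(\hat G)\ge\mu^n/2$ with probability at least $0.9$. For large $n$, these domain conditions therefore certify excitation long after it has occurred.

The constant in (8) is large, so Theorems 1 and 2 describe asymptotic behavior. For the particular domains (4), the factorial decay is already visible in small dimensions. At the middle of the mesh, the ratios $|\omega_j/\omega_l|$ tend to one for fixed $j-l$ as $m\to\infty$; see (22). In this limit, (6) and convexity of $1/\sinh$ give

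$$\rho_j(t)\ge b|t|,\qquad b=2\lambda\sum_{l\ge1}\frac1{\sinh\lambda l}.$$

After the substitution $w_i=\ln(1+b|t_i|)$, condition (7) shows that the domain fills at most the fraction $2(2\ln2/b)^n/n!$ of its cell. For $d=1$, we have $b=2.568\ldots$, and the fraction is below 30%, 0.71%, and 0.007% for $n=2,4,6$. The heuristic values in [5] are 50%, 25%, and 12.5%.

## IV. Persistency of Excitation in the Affine Network

The affine network of [5] has a control input $U\in\mathbb R^{N_u}$ and the regressor $\Phi(p)\otimes w$, where $w=\mathrm{col}(1,U)$. Put $q=N_u+1$.

Given a positive function $\kappa$ on invertible $q\times q$ matrices, consider the following condition. There are $T$ and $\varepsilon,\sigma_0>0$ such that any $T$ consecutive inputs contain, for each node $Q$, pairs $(p^{(i)},U^{(i)})$, $i=1,\dots,q$, with

$$\underline\sigma(W)>\sigma_0,\qquad \frac{|\chi_Q(p^{(i)})|}{\kappa(W)}-\sum_{Q'\ne Q}|\chi_{Q'}(p^{(i)})|>\varepsilon. \tag{13}$$

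Here $W$ has the columns $w^{(i)}=\mathrm{col}(1,U^{(i)})$.

Theorem 2 of [5] asserts that (13) gives PE for $\kappa(W)=\mathrm{cond}(W)$. We take $\mathrm{cond}(W)$ in its usual sense, as the ratio of the extreme singular values.

*Theorem 4:*

a) For any RBF network with an invertible interpolation matrix, (13) implies PE of the affine regressor if $\kappa(W)\ge\|W\|_F/\underline\sigma(W)$. In particular, $\kappa(W)=\sqrt q\,\mathrm{cond}(W)$ is sufficient.

b) Let $q=4^r$ with $r\ge1$, and let $0<\alpha<\sqrt q$. For the Gaussian network of any width with $m=2$ and $n=2q$, condition (13) with $\kappa(W)=\alpha\,\mathrm{cond}(W)$ does not imply PE. For $q=4$, the same holds with $n=4$.

The proof is in the Appendix.

*Remark 3:* With $\alpha=1$, part b) gives a counterexample to Theorem 2 of [5] that has 16 nodes and three controls with values $\pm1$. The step from (42) to (45) in [5] takes the values of the cardinal functions out of a sum over the $q$ pairs, although these values vary from pair to pair.

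## V. Conclusions

For a Gaussian network on a unit mesh with fixed $m$ and $d$, the best least volume of a PE family with at most as many sets as nodes is $(\Theta(1)/n)^n$. Diagonal dominance achieves this order, and no choice of measurable sets improves the $n$th root of the volume by more than a constant factor. For nodal families, the constants do not depend on $m$. With arbitrarily many disjoint sets, the $n$th root can gain at most a factor of order $n^{1/m}$.

For affine networks, the condition of [5] is valid with an extra factor $\sqrt{N_u+1}$. This factor cannot be lowered when $N_u+1$ is a power of four.

We have not determined whether the gain $n^{1/m}$ can be attained, and we have not optimized the constants. The upper bounds use the polynomial form (3) and do not cover multiquadrics or scattered centers.

## Appendix

We identify $\mathbb R/\mathbb Z$ with a circle of measure one. By (11), complex conjugation, and tensor products, for every integer $j\ne0$,

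$$\|\mathcal T_{j,n}\|^2\le(L/|j|)^n, \tag{14}$$

where $\mathcal T_{j,n}:L^2(X^n)\to L^2(Y^n)$ has the kernel $e(j\Psi_n)$. The transposed operator has the same norm. Hence the following lemma also holds with $X$ and $Y$ exchanged.

*Lemma 1:* Assume (11). Let $n\ge3$, let $A\subset X^n$ be compact, and let $g$ be continuous on $A$. Let $D$ be the set of $y\in Y^n$ for which

$$S(y)=\{\Psi_n(x,y)+g(x)\bmod1:\ x\in A\}$$

has measure at most $\frac12$. Then $|A||D|\le R_n$, where $R_n=(40L/n)^n$.

*Proof:* We first record an inequality of Remez type. If $P$ is a trigonometric polynomial of degree at most $J$ and $|E|=\frac12$, then

$$\|P\|_2^2\le4\cdot256^J\int_E|P|^2. \tag{15}$$

To see this, let $P\ne0$ and $\mathcal M=\exp\int\log|P|$. The function $e(Jt)P(t)$ is a polynomial in $e(t)$ of degree at most $2J$. Each linear factor satisfies $|e(t)-\alpha|\le2\max(1,|\alpha|)$. Jensen's formula therefore gives Mahler's bound $\max|P|\le4^J\mathcal M$ [10]. Jensen's inequality, applied on $E$ and on its complement, gives

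$$\mathcal M^2\le\Big(2\int_E|P|^2\Big)^{1/2}\Big(2\int_{E^c}|P|^2\Big)^{1/2}\le2\|P\|_{L^2(E)}\|P\|_2.$$

Thus $\|P\|_2^2\le2\cdot16^J\|P\|_{L^2(E)}\|P\|_2$, which proves (15).

The sets $S(y)$ are sections of one compact set, so $D$ is measurable. We may assume $|A|>0$. Let $\nu_y$ be the image of Lebesgue measure on $A$ under $x\mapsto\Psi_n(x,y)+g(x)\bmod1$. Put

$$J=\lfloor n/5\rfloor,\qquad\tau(y)=\sum_{|j|>J}|\hat\nu_y(j)|^2.$$

As a function of $y$, the Fourier coefficient $\hat\nu_y(j)$ is the image of $1_A\,e(-jg)$ under $\mathcal T_{-j,n}$. Also $n/5<J+1\le n-1$, so

$$\sum_{j>J}j^{-n}\le(J+1)^{-n}\Big(1+\frac{J+1}{n-1}\Big)\le2(5/n)^n.$$

By (14),

$$\int_{Y^n}\tau(y)\,dy\le4|A|(5L/n)^n. \tag{16}$$

Take $y\in D$ with $\tau(y)<\infty$. Then $\nu_y$ has a density $f\in L^2$. It vanishes almost everywhere outside $S(y)$, hence on a set $E$ of measure $\frac12$. Let $P$ be its Fourier sum of degree $J$. Then

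$$\int_E|P|^2=\int_E|P-f|^2\le\tau(y).$$

The constant term of $P$ is $|A|$, so (15) gives $|A|^2\le4\cdot256^J\tau(y)$. Integrating over $D$ and using (16), we obtain

$$|A||D|\le16\,\big(5\cdot256^{1/5}L/n\big)^n.$$

This is at most $R_n$, because $n\ge3$ and $16^{1/3}\cdot5\cdot256^{1/5}<40$. □

*Proof of Theorem 3:* Let $M_n$ be the supremum of $|A||B|$ over all $A,B,g,h$ that satisfy (12) in dimension $n$. By Lusin's theorem, the supremum is unchanged if we require $A,B$ to be compact and $g,h$ to be continuous. We take such data, with $|A||B|>0$, and use induction on $n$.

*Step 1: Dimensions three to five.* Let $\nu$ be the image of Lebesgue measure on $A\times B$ under $\Psi_n+g+h\bmod1$. Then $\hat\nu(0)=|A||B|$. By (14) and the Cauchy–Schwarz inequality,

$$|\hat\nu(j)|\le(L/|j|)^{n/2}(|A||B|)^{1/2},\qquad j\ne0.$$

For $n\ge3$, these coefficients are summable, so $\nu$ has a continuous density. By (12) and compactness, the density vanishes at zero. Therefore

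$$|A||B|\le2L^{n/2}(|A||B|)^{1/2}\sum_{j\ge1}j^{-3/2}.$$

The sum is less than $2.62$, so $M_n\le28L^n$. This proves the theorem for $n=3,4,5$.

*Step 2: Projections and sections.* Let $n\ge6$, $n'=\lfloor n/2\rfloor$, and $n''=n-n'$. Split $x=(x',x'')$ and $y=(y',y'')$ accordingly. Define the sections

$$A(x')=\{x'':(x',x'')\in A\},\qquad B(y'')=\{y':(y',y'')\in B\},$$

with measures $a(x')$ and $b(y'')$. Let $A'$ be the projection of $A$ on the $x'$ coordinates, and let $B''$ be the projection of $B$ on the $y''$ coordinates. Then

$$|A||B|=\int_{A'\times B''}a(x')\,b(y'')\,dx'\,dy''. \tag{17}$$

We claim that

$$|A'|\sup b\le M_{n'},\qquad|B''|\sup a\le M_{n''}. \tag{18}$$

For $x'\in A'$, let $\xi(x')$ be the lexicographically least point of $A(x')$. Since $A$ is compact, $\xi$ is a Borel function. Fix $y''\in B''$. The sets $A'$ and $B(y'')$ satisfy (12) in dimension $n'$ with the functions

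$$\tilde g(x')=g(x',\xi(x'))+\Psi_{n''}(\xi(x'),y''),\qquad\tilde h(y')=h(y',y'').$$

This proves the first inequality in (18). The second follows in the same way, by fixing $x'$ and selecting a point of each $B(y'')$.

*Step 3: The recursion.* For $(x',y'')\in A'\times B''$, consider two compact subsets of the circle,

$$\begin{aligned}S_1&=\{\Psi_{n''}(x'',y'')+g(x',x'')\bmod1:\ x''\in A(x')\},\\ S_2&=\{\Psi_{n'}(x',y')+h(y',y'')\bmod1:\ y'\in B(y'')\}.\end{aligned}$$

By (12), the sets $S_1$ and $-S_2$ are disjoint. Hence one of them has measure at most $\frac12$. Let $E_i$ be the set of pairs $(x',y'')$ with $|S_i|\le\frac12$. The sets $E_1,E_2$ are measurable for the same reason as $D$, and they cover $A'\times B''$.

For fixed $x'$, Lemma 1 applied to $A(x')$ in dimension $n''$ gives

$$a(x')\,\big|\{y'':(x',y'')\in E_1\}\big|\le R_{n''}.$$

Thus the part of (17) over $E_1$ is at most $R_{n''}|A'|\sup b$. For fixed $y''$, apply the lemma to $B(y'')$ in dimension $n'$, with $X$ and $Y$ exchanged. It shows that the part over $E_2$ is at most $R_{n'}|B''|\sup a$. By (18),

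$$M_n\le R_{n''}M_{n'}+R_{n'}M_{n''}. \tag{19}$$

We have $n'\ge3$, $n\le2n'+1$, and $(n')^{n'}(n'')^{n''}\ge(n/2)^n$. The induction hypothesis and (19) give

$$M_n\le\Big(\frac{256L}n\Big)^n2^{n+1}\Big(\frac{40}{256}\Big)^{n'}\le\Big(\frac{256L}n\Big)^n\cdot4\Big(\frac58\Big)^{n'}.$$

Since $4(5/8)^3<1$, the induction is complete. □

We now pass to the network. On the cube $I_\ell=[\frac12,\ell+\frac12]^n$, introduce the coordinates

$$u_i=\frac{e^{2\lambda(p_i-1/2)}-1}{e^{2\lambda\ell}-1}\in[0,1].$$

For $s\in[1,2]^n$, define

$$F_s(p)=\mathrm{Im}\prod_{i=1}^n\big(1+\mathrm i(u_i+s_i)\big). \tag{20}$$

*Lemma 2:* Each $F_s$ is a nonzero real polynomial of degree at most one in each $z_i$. Let $n\ge3$, and let $A\subset I_\ell$ be compact with $|A|>0$. If $s$ is uniform on $[1,2]^n$, then

$$\Pr\{F_s\text{ has no zero in }A\}\le\frac{(C_\ell/n)^n}{|A|}. \tag{21}$$

*Proof:* The degree bound holds because $u_i$ is affine in $z_i$. Take $X=[0,1]$, $Y=[1,2]$, and $\psi(u,s)=\pi^{-1}\arctan(u+s)$. Then $F_s$ is a positive function times $\sin\pi\Psi_n(u,s)$, so it vanishes exactly when $\Psi_n(u,s)\in\mathbb Z$. Since $\Psi_n$ is continuous and nonconstant in $u$, the polynomial is nonzero.

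The operator in (11) is a reflection followed by a restricted convolution with $1_{[1,3]}(t)\exp(2\mathrm ij\arctan t)$. By Plancherel's theorem, its norm is at most

$$\sup_{\xi\in\mathbb R}\Big|\int_1^3\exp\big(\mathrm i(2j\arctan t-\xi t)\big)\,dt\Big|.$$

Van der Corput's lemma [14, Ch. VIII, Prop. 2] states that $|\int e^{\mathrm i\phi}|\le8\Lambda^{-1/2}$ over any interval on which the smooth real function $\phi$ satisfies $|\phi''|\ge\Lambda$. Here

$$|\phi''(t)|=\frac{4jt}{(1+t^2)^2}\ge0.12\,j\qquad(1\le t\le3).$$

Hence (11) holds with $L=534$.

Let $B$ be the set of $s$ for which $F_s$ has no zero in $A$. It is relatively open, and its measure is the probability in (21). Theorem 3 with $g=h=0$ gives $|u(A)||B|\le(256\cdot534/n)^n$. Finally, $du_i/dp_i\ge2\lambda/(e^{2\lambda\ell}-1)$ and $256\cdot534<1.4\cdot10^5$. This proves (21). □

*Proof of Theorem 1:* A nonzero output $\theta^T\Phi$ cannot have a zero in every set of a PE family. Otherwise, a periodic sequence through these zeros would regularly visit the family, and $\theta$ would lie in the kernel of every matrix in (2).

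Suppose that (9) fails. Choose compact sets $A_k^*\subset A_k$ whose volumes still exceed the right side of (9). Take $\ell=m$, and let $s^{(1)},\dots,s^{(m-1)}$ be independent and uniform on $[1,2]^n$. The product

$$R=F_{s^{(1)}}\cdots F_{s^{(m-1)}}$$

is a nonzero polynomial of degree at most $m-1$ in each $z_i$.

By Lemma 2, a given factor has no zero in $A_k^*$ with probability less than $K^{-1/(m-1)}$. By independence, $R$ has no zero there with probability less than $1/K$. Some choice of the parameters therefore gives a zero in all $K$ sets. By (3), a nonzero network output has the same zeros. This contradiction proves (9).

Part a) follows from $m^{1/(m-1)}\le2$. In part b), we may assume $v>0$. Disjointness gives $K\le m^n/v$, and (9) becomes $v^{m/(m-1)}\le(2C_m/n)^n$. □

*Proof of Theorem 2:* Suppose that a nodal PE family has $v>(2C_2/n)^n$. The sets of the $2^n$ nodes in $\{1,2\}^n$ lie in $I_2$. Choose compact subsets of them with volumes above $(2C_2/n)^n$. By Lemma 2 with $\ell=2$, the polynomial $F_s$ has no zero in a given one of these with probability less than $2^{-n}$. Hence some $F_s$ has a zero in each of them.

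The nonzero polynomial

$$R=F_s\prod_{i=1}^n\prod_{r=3}^m\big(z_i-e^{2\lambda r}\big)$$

has degree at most $m-1$ in each variable. It also vanishes at every node outside $\{1,2\}^n$. It thus has a zero in every set of the family, which is impossible. This proves the upper bound.

For the lower bound, put $x=l$ in (5). We use $\sinh a=\frac12e^a(1-e^{-2a})$ and

$$\sum_{r=1}^m|l-r|=\Big(l-\frac{m+1}2\Big)^2+\frac{m^2-1}4.$$

These identities give

$$|\omega_l|=2^{1-m}e^{\lambda(m^2-1)/4}\prod_{r\ne l}\big(1-e^{-2\lambda|l-r|}\big). \tag{22}$$

Thus $|\omega_j/\omega_l|\le\gamma^{-2}$, where $\gamma=\prod_{k\ge1}(1-e^{-2\lambda k})>0$. For $|t|\le\frac12$, we have $|\sinh\lambda t|\le2|t|\sinh(\lambda/2)$. By (6),

$$\rho_j(t)\le\beta|t|,\qquad\beta=\frac4{\gamma^2}\sum_{k\ge1}\frac{\sinh(\lambda/2)}{\sinh\lambda(k-\frac12)}.$$

The constant $\beta$ depends only on $d$, and $\beta\ge4$.

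The compact sets $A_Q=\{Q+t:\|t\|_1\le1/(2\beta)\}$ are disjoint and lie in their cells. On them, the product in (7) is at most $e^{1/2}<2$. By compactness, $A_Q\subset\mathcal A_Q^\varepsilon$ for one $\varepsilon>0$ and all $Q$. By Theorem 1 of [5], they form a nodal PE family. Each has volume $\beta^{-n}/n!\ge(\beta n)^{-n}$. □

*Proof of Theorem 4:* An invertible linear change of the regressor preserves PE, so we work in the cardinal basis. A weight vector $x$ then consists of blocks $x^Q\in\mathbb R^q$, and the output is

$$f_x(p,w)=\sum_Q\chi_Q(p)\,w^Tx^Q. \tag{23}$$

a) Let $\|x\|=1$. As in [5], choose $Q$ with the largest $\|x^Q\|$, so that $\|x^Q\|\ge N^{-1/2}$. In any window of length $T$, take the $q$ pairs that (13) provides for this node. Since

$$\sum_i\big(w^{(i)T}x^Q\big)^2\ge\underline\sigma(W)^2\|x^Q\|^2\ge\frac{\|x^Q\|^2}{\kappa(W)^2}\sum_i\|w^{(i)}\|^2,$$

some $i$ satisfies $|w^{(i)T}x^Q|\ge\|w^{(i)}\|\|x^Q\|/\kappa(W)$. For every other node, $|w^{(i)T}x^{Q'}|\le\|w^{(i)}\|\|x^Q\|$. By (13), (23), and $\|w^{(i)}\|\ge1$,

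$$|f_x(p^{(i)},w^{(i)})|>\varepsilon\|w^{(i)}\|\|x^Q\|\ge\varepsilon N^{-1/2}.$$

The excitation matrix of each window therefore has least singular value above $\varepsilon^2/N$. The last assertion of a) follows from $\|W\|_F\le\sqrt q\,\|W\|$.

b) Split the eight vectors $(1,\pm1,\pm1,\pm1)$ by the parity of the number of minus signs. Each class is an orthogonal basis of $\mathbb R^4$, and scalar products between the classes equal $\pm2$. The $r$-fold Kronecker products within each class give orthogonal bases $\mathcal B_0,\mathcal B_1$ of $\mathbb R^q$. Their vectors have first entry one and squared norm $q$. Scalar products between the two bases equal $\pm\sqrt q$.

List the elements of the group $(\mathbb Z/2)^{2r+1}$ as $g_1,\dots,g_n$, where $n=2q$. For $k=0,1$, label the $2q$ vectors of $\pm\mathcal B_k$ bijectively by these elements. For a node $Q\in\{1,2\}^n$, put $k(Q)=\sum_iQ_i\bmod2$. Let $x^Q$ be the vector of $\pm\mathcal B_{k(Q)}$ with label $\sum_iQ_ig_i$. The $n$ neighbors of $Q$ have the opposite parity and carry every label once.

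It follows that for each $w\in\mathcal B_{1-k(Q)}$ there is a neighbor $Q'$ with $x^{Q'}=\pm w$, the sign being such that

$$w^Tx^{Q'}=-\sqrt q\;w^Tx^Q. \tag{24}$$

On the edge from $Q$ to $Q'$, all cardinal functions except $\chi_Q$ and $\chi_{Q'}$ vanish. By (5), these two are positive inside the edge, and $\chi_{Q'}/\chi_Q$ runs continuously from zero to infinity. Choose $p$ on the edge with $\chi_{Q'}(p)=\chi_Q(p)/\sqrt q$. By (23) and (24), $f_x(p,w)=0$.

Each node thus receives $q$ input pairs. Their matrix satisfies $W^TW=qI$, so $\mathrm{cond}(W)=1$ and $\underline\sigma(W)=\sqrt q$. For each pair, the left side of the second inequality in (13) equals

$$\chi_Q(p)\big(\alpha^{-1}-q^{-1/2}\big)>0.$$

Repeating these $Nq$ pairs periodically gives a sequence that satisfies (13) with $T=Nq$. All its regressors are orthogonal to $x\ne0$, so it does not provide PE.

For $q=n=4$, identify the nodes with the vectors $s\in\{\pm1\}^4$ and put $x^s=s_1s_2s_3s_4\,s$. The four neighbors $s'$ of $s$ are mutually orthogonal, and $(x^{s'})^Tx^s=-2$. The four vectors $w=s'_1s'$ therefore have first entry one, give $W^TW=4I$, and satisfy (24). The rest of the argument is unchanged. □
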